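# A Short Proof of the Error Bounds for Truncated Sequential Random Distortion Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm T-*SeqRDT* of Khanduri, Pastor, Sharma and Varshney decides sequentially whether the empirical mean of a signal of unknown distribution, observed in Gaussian noise, lies within a given tolerance of a model. Their main theorem bounds its probabilities of false alarm and missed detection. We give a shorter, self-contained proof of the whole theorem, including its refined bounds with nested minima. The proof does not decompose errors according to the stopping time, and it estimates no continuation probability. It uses two facts: an error requires a wrong verdict at some time, and a correct first verdict rules out an error. The argument also shows that the refined bounds equal the union bounds whenever they are at most 1/2.

**Index Terms**—Truncated sequential testing, random distortion testing (RDT), error probabilities, union bound.

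## I. INTRODUCTION

A detector is often needed when the noise is well understood but the distribution of the signal is not. Its error guarantees must then hold for a whole class of signals, and it is useful to know how little those guarantees depend on.

Sequential testing goes back to Wald [1], and a truncated form of his test was studied in [2]. Both require a likelihood ratio. Hodges and Lehmann [3] considered testing whether a parameter lies within a tolerance of a nominal value. Random distortion testing (RDT), due to Pastor and Nguyen [4], asks this question of a random signal with unknown distribution. It has a fixed-sample-size version, *BlockRDT* [5], and a non-truncated sequential version, *SeqRDT* [6].

Khanduri, Pastor, Sharma and Varshney announced the truncated version, T-*SeqRDT*, in [7] and analyzed it in [8]. Their main result, [8, Theorem 5.2], gives a refined and a simple upper bound on both the probability of false alarm (PFA) and the probability of missed detection (PMD). Their proof is the only one we know of. It partitions the error event by the stopping time, applies Fréchet's inequality to each part, and estimates the probability of continuing at each earlier time. The simple bounds are then deduced from the refined ones.

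The present proof runs in the opposite direction. Its contributions are the following:

- The refined bounds are deduced from the union bound and from the first verdict alone, for all admissible parameters and for both hypotheses at once.
- The refined and simple bounds are shown to certify exactly the same error levels below 1/2.
- The existence of the truncation window is obtained from the triangle inequality, in place of the asymptotic analysis in [8, Appendix B].

Sections II–IV describe the model and the tests. Section V proves the main theorem and its two companions, numbered as in [8]. Section VI compares the two proofs, and Section VII concludes. No proof below relies on a cited result.

*Notation:* We write $\langle U\rangle_N=\frac1N\sum_{n=1}^N U_n$ and $x\wedge y=\min(x,y)$. Let $Z\sim\mathcal N(0,1)$ have density $\varphi$ and distribution function $\Phi$. For $t\ge0$, set
$$Q(\rho,t)=\mathbb P[\,|\rho+Z|>t\,]=\Phi(\rho-t)+\Phi(-\rho-t).\tag{1}$$
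This function is even in $\rho$. It is the Marcum function denoted by $Q_{1/2}$ in [8]. The next property is classical [9], [10].

**Lemma 1.1:** For $\rho,t\ge0$, $Q(\rho,t)$ is nondecreasing in $\rho$. In $t$, it decreases continuously and strictly from 1 to 0.

PROOF: We have $\partial_\rho Q=\varphi(\rho-t)-\varphi(\rho+t)\ge0$ because $|\rho-t|\le\rho+t$. The second claim is read off (1). ∎

Hence, for $\gamma\in(0,1)$, the equation $Q(\rho,t)=\gamma$ has a unique solution $t=\lambda_\gamma(\rho)$.

## II. PROBLEM STATEMENT

The model is that of [8]. We observe $Y_n=\Xi_n+X_n$ for $n\ge1$. The noise samples $X_n$ are i.i.d. $\mathcal N(0,1)$, and the signal $\Xi$ is any real random process independent of the noise. Fix $\xi_0\in\mathbb R$, an integer $N_0\ge1$ and tolerances $0\le\tau<\tau_H<\infty$. With $R_N=|\langle\Xi\rangle_N-\xi_0|$, the hypotheses are
$$\begin{cases}\mathcal H_0:& R_N\le\tau\ \text{ a.s. for all }N\ge N_0,\\ \mathcal H_1:& \tau<R_N\le\tau_H\ \text{ a.s. for all }N\ge N_0.\end{cases}$$
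As in [8], the following assumption is in force throughout.

**Assumption 2.1:** There is a known $\tau^+>\tau$ such that, under $\mathcal H_1$, $R_N\ge\tau^+$ a.s. for all $N\ge N_0$.

## III. *BlockRDT*

With $N$ samples and level $\gamma$, *BlockRDT* rejects $\mathcal H_0$ on the event
$$B_N(\gamma)=\big[\sqrt N\,|\langle Y\rangle_N-\xi_0|>\lambda_\gamma(\tau\sqrt N)\big].$$
Its power function is
$$\pi_{N,\gamma}(r)=Q\big(r\sqrt N,\lambda_\gamma(\tau\sqrt N)\big),\qquad r\ge0.$$
The following estimates are known [8, Propositions 3.1 and 3.2]. We include their proof.

**Proposition 3.1:** For $N\ge N_0$ and $\gamma\in(0,1)$,
$$\begin{cases}\text{under }\mathcal H_0:& \pi_{N,\gamma}(0)\le\mathbb P[B_N(\gamma)]\le\gamma,\\ \text{under }\mathcal H_1:& \gamma\le\pi_{N,\gamma}(\tau^+)\le\mathbb P[B_N(\gamma)]\le\pi_{N,\gamma}(\tau_H).\end{cases}$$

PROOF: The variable $\sqrt N\langle X\rangle_N$ is standard normal and independent of $\Xi$. Conditioning on $\Xi$ therefore gives $\mathbb P[B_N(\gamma)]=\mathbb E[\pi_{N,\gamma}(R_N)]$. The function $\pi_{N,\gamma}$ is nondecreasing by Lemma 1.1, and it equals $\gamma$ at $\tau$. ∎

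## IV. ALGORITHM: T-*SeqRDT*

We restate the algorithm of [8, Eqs. (12), (14), (15)] in terms of the events $B_N(\gamma)$.

### A. Thresholds

Take any $\alpha,\beta\in(0,1/2)$ and any weights $w_H,w_L,w_{BH},w_{BL}\ge1$. Define four numbers in $(0,1/2)$:
$$a=\frac{\alpha}{w_H},\qquad b=\frac{\beta}{w_L},\qquad a'=\frac{\alpha}{w_{BH}},\qquad b'=\frac{\beta}{w_{BL}}.$$
Let $M=N_0+W^*$, with $W^*\ge1$ specified below. For $N_0\le N<M$, the *verdict* at time $N$ is
$$\mathcal D(N)=\begin{cases}1&\text{on }B_N(a),\\ 0&\text{outside }B_N(1-b),\\ \infty\ \text{(continue)}&\text{otherwise.}\end{cases}$$
This is unambiguous, since $a<1-b$ gives $B_N(a)\subseteq B_N(1-b)$. The last verdict $\mathcal D(M)$ is 1 on $B_M(a')$ and 0 otherwise.

The test stops at $T=\min\{N\ge N_0:\mathcal D(N)\ne\infty\}\le M$ and accepts $\mathcal H_{\mathcal D(T)}$. Each verdict is defined whether or not the test has already stopped.

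### B. Truncation window

The window is the integer
$$W^*=\min\{W\ge1:\ 1-\pi_{N_0+W,\,a'}(\tau^+)\le b'\}.\tag{2}$$
Lemma A.1 shows that this set is nonempty.

## V. ANALYSIS

Suppose that $\mathcal H_i$ holds. Let $E_N=[\mathcal D(N)=1-i]$ and $C_N=[\mathcal D(N)=i]$ be the events that the verdict at time $N$ is wrong and correct, respectively. Let $P_e=\mathbb P[\mathcal D(T)=1-i]$. The following notation covers both hypotheses.

| | $P_e$ | $p$ | $p'$ | $q$ | $\ell_N$ |
|---|---|---|---|---|---|
| $\mathcal H_0$ | PFA | $a$ | $a'$ | $b$ | $\pi_{N,a}(0)$ |
| $\mathcal H_1$ | PMD | $b$ | $b'$ | $a$ | $1-\pi_{N,1-b}(\tau_H)$ |

Proposition 3.1, applied with $\gamma=a$, $1-b$ and $a'$, reads
$$\ell_N\le\mathbb P[E_N]\le p,\quad \mathbb P[C_N]\ge q\quad(N_0\le N<M),\qquad \mathbb P[E_M]\le p'.\tag{3}$$
Under $\mathcal H_1$, the last inequality also uses (2).

### A. False alarm and missed detection probabilities

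**Theorem 5.1 (Lower bounds):** $P_e\ge\ell_{N_0}$.

PROOF: The test errs on $E_{N_0}$, so (3) applies. ∎

The refined upper bound is
$$\mathrm{UB}=p+\sum_{N=N_0+1}^{M-1}(p\wedge m_N)+(p'\wedge m_M),\qquad m_N=\min_{N_0\le K<N}(1-q-\ell_K).\tag{4}$$
Written out,
$$1-q-\ell_K=\begin{cases}1-\beta/w_L-Q\big(0,\lambda_{\alpha/w_H}(\tau\sqrt K)\big)&\text{under }\mathcal H_0,\\ Q\big(\tau_H\sqrt K,\lambda_{1-\beta/w_L}(\tau\sqrt K)\big)-\alpha/w_H&\text{under }\mathcal H_1.\end{cases}$$
Thus UB is exactly $\mathrm{UB}_{\mathrm{FA}}$ of [8, Eq. (19)] under $\mathcal H_0$, and $\mathrm{UB}_{\mathrm{MD}}$ of [8, Eq. (20)] under $\mathcal H_1$.

**Theorem 5.2 (Upper bounds):** We have
$$\begin{cases}\mathrm{PFA}\le\mathrm{UB}_{\mathrm{FA}}\le\left(\dfrac{W^*}{w_H}+\dfrac1{w_{BH}}\right)\alpha,\\[3mm] \mathrm{PMD}\le\mathrm{UB}_{\mathrm{MD}}\le\left(\dfrac{W^*}{w_L}+\dfrac1{w_{BL}}\right)\beta.\end{cases}$$
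More precisely, under either hypothesis,
$$P_e\ \le\ (W^*p+p')\wedge(1-q)\ \le\ \mathrm{UB}\ \le\ W^*p+p'.\tag{5}$$

PROOF: If the test errs, then one of $E_{N_0},\dots,E_M$ occurs and $C_{N_0}$ does not. By (3), this gives the first inequality in (5).

The last inequality holds term by term in (4). If it is an equality, the middle inequality is immediate. Otherwise, some term of (4) after the first equals its $m_N$. Since $\ell_K\le p$, every $m_N$ is at least $1-q-p>0$. All terms of (4) are therefore positive, and
$$\mathrm{UB}\ge p+(1-q-p)=1-q.\qquad∎$$

*Remark 1:* The proof shows that either $\mathrm{UB}=W^*p+p'$ or $\mathrm{UB}\ge1-q>1/2$. So whenever a refined bound is at most 1/2, it equals the corresponding simple bound. In particular, nothing is lost in [8] by using the simple bounds to meet the levels $\alpha$ and $\beta$.

*Remark 2:* Theorem 5.2 does not need the condition $R_N\le\tau_H$. The lower estimate $\ell_N\le\mathbb P[E_N]$ served only to give $\ell_N\le p$, which also follows directly from the monotonicity of $\pi_{N,\gamma}$.

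### B. Stopping time

The estimates (3) also give both parts of [8, Theorem 5.3].

**Theorem 5.3 (Average stopping time):** Under either hypothesis,
$$\mathbb E[T]\le N_0+W^*-qW^*-\sum_{N=N_0}^{M-1}\ell_N<N_0+W^*.$$

PROOF: We have $M-\mathbb E[T]=\sum_{N=N_0}^{M-1}\mathbb P[T\le N]$. The event $[T\le N]$ contains the disjoint events $C_N$ and $E_N$, so its probability is at least $q+\ell_N>0$. ∎

## VI. DISCUSSION

The table compares what the two proofs of Theorem 5.2 require.

| Step | Proof in [8] | Present proof |
|---|---|---|
| Monotonicity of $Q$ | Cited theorem on generalized Marcum functions [10] | One derivative |
| Single verdicts | Conditioning on the signal | The same |
| Error event | Partition by the stopping time, then Fréchet's inequality on each part | One inclusion of events |
| Continuation probabilities | Estimated at each time, using upper and lower bounds on $R_N$ | Not used |
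| Nested minima | Assembled from those estimates | Compared with the constant $1-q-p$ |
| Existence of $W^*$ | Asymptotics of $\lambda_\gamma$, weak convergence and implicit differentiation (Lemmas B.1–B.3, which underlie Proposition 3.2 there) | Triangle inequality |

The individual tools are not new. The conditioning identity is [8, Lemma A.1], and the proofs of Theorems 5.1 and 5.3 are condensed from [8]. The union bound over repeated looks is standard; see, for example, [11, Sec. 16.4]. The bound $1-q$ is the sequential counterpart of the bound $1-\gamma$ in [8, Proposition 3.1], and as far as we recall, a bound of this kind also appears in the work on *SeqRDT* [6]. Lemma A.1 is the textbook Gaussian sample-size calculation.

What we have not seen elsewhere is the middle inequality in (5). It shows that these two elementary bounds already imply the refined ones.

## VII. CONCLUSION AND PERSPECTIVES

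The error bounds of T-*SeqRDT* follow in full from the union bound and the first verdict. The proofs in Section V use only (3) and $p+q<1$, so they apply to any other noise model or statistic satisfying these conditions. By Remark 1, the nested minima give no gain at useful error levels. The strong correlation between successive empirical means, which neither proof uses, is a natural place to look for sharper bounds.

## APPENDIX A

Let $z_\gamma=\Phi^{-1}(1-\gamma/2)$, so that $\mathbb P[|Z|>z_\gamma]=\gamma$.

**Lemma A.1:** If $(\tau^+-\tau)\sqrt N\ge z_{a'}+z_{b'}$, then $1-\pi_{N,a'}(\tau^+)\le b'$. Consequently $W^*$ exists, and
$$N_0+W^*\le\max\left\{N_0+1,\ \left\lceil\left(\frac{z_{a'}+z_{b'}}{\tau^+-\tau}\right)^2\right\rceil\right\}.$$

PROOF: Put $t=\tau\sqrt N+z_{a'}$. The triangle inequality gives $Q(\tau\sqrt N,t)\le\mathbb P[|Z|>z_{a'}]=a'$, so $\lambda_{a'}(\tau\sqrt N)\le t$ by Lemma 1.1. Since $t\le\tau^+\sqrt N-z_{b'}$, the triangle inequality also gives
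$$1-\pi_{N,a'}(\tau^+)\le\mathbb P\big[|\tau^+\sqrt N+Z|\le t\big]\le\mathbb P[|Z|\ge z_{b'}]=b'.\qquad∎$$
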